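\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=0.9in]{geometry}
\usepackage{booktabs,enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\operatorname{av}}

\title{Marginal Dependent Correlation Gap Bounds\\ under Mutual and Restricted Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The correlation gap of a set function compares its largest expected value under given marginal probabilities with its expected value under independence. For monotone submodular functions, the worst case is $e/(e-1)$. Ramachandra \cite{R26} recently showed that this remains so under pairwise independence, using a coverage function with $m$ blocks and marginal probabilities $1/m$. We study how the worst case depends on the marginal probabilities, with and without monotonicity.

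First, for nonnegative submodular functions with marginals at most $b\in(0,1)$, we prove that the worst case gap is exactly $1/(1-e^{-(1-b)})$. This settles a question of Chekuri and Livanos. Second, suppose that all marginals equal $p$, and let $m=1/\min\{p,1-p\}$ and $\kappa=(1-1/m)^{m-1}$. The gap is then at most $1/(1-\kappa)\le2$ for nonnegative submodular functions, and at most $1/(1-(1-p)\kappa)$ for monotone ones. Our main theorem shows that these bounds equal the worst case over all dimensions if and only if $m$ is an integer. For every real $m$, however, they are within $O(\exp(-m^{1/8}/2))$ of the worst case, which is thereby determined to all orders as $p\to0$ and as $p\to1$. The obstruction at nonintegers comes from a negative value of the chromatic polynomial of a complete graph. The nearly extremal functions imitate coverage functions with a fractional number of blocks. All the results hold under mutual independence and under $t$-wise independence for every $t\ge2$.
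\end{abstract}

\section{Introduction}
Let $N$ be a finite ground set. A function $f:2^N\to\mathbb R_+$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq N$, and monotone if $f(S)\le f(T)$ whenever $S\subseteq T$. Given marginal probabilities $x\in[0,1]^N$, the concave closure and the multilinear extension of $f$ are
\[
f^+(x)=\max\bigl\{\E f(S):\ \Pr(i\in S)=x_i\ \ \forall i\in N\bigr\},\qquad
F(x)=\sum_{S\subseteq N}f(S)\prod_{i\in S}x_i\prod_{i\notin S}(1-x_i).
\]
The ratio $f^+(x)/F(x)$ is the \emph{correlation gap}. It is at most $e/(e-1)$ for monotone submodular functions \cite{CCPV07,ADSY12}. This inequality is a standard tool in robust stochastic optimization \cite{ADSY12}, mechanism design \cite{Yan11} and prophet inequalities \cite{CL24}.

For $t\ge2$, let $f^{(t)}(x)$ be the maximum of $\E f(S)$ over $t$-wise independent distributions with marginals $x$, and write $f^{++}=f^{(2)}$. Then
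\begin{equation}\label{eq:chain}
F(x)\le f^{(t)}(x)\le f^{++}(x)\le f^+(x).
\end{equation}
Ramachandra and Natarajan \cite{RN25} conjectured that $f^+/f^{++}\le4/3$ for all monotone submodular functions, and later found a counterexample with five elements \cite{RN26}.

The constant $e/(e-1)$ makes no use of the marginal probabilities, although these are exactly what the decision maker knows. Without monotonicity there is no such constant at all. The function $\one\{1\in S,\,2\notin S\}$ with $x=(\varepsilon,1-\varepsilon)$ has gap $1/\varepsilon$, so any bound must depend on $x$.

\section{Recent Developments and Our Contributions}
Ramachandra \cite{R26} proved the $4/3$ bound for four elements and showed that the worst case of $f^+/f^{++}$ tends to $e/(e-1)$ as the dimension grows. The instance has $m$ blocks and identical marginals $1/m$, and each of its features takes one element from every block. As the blocks grow, the reciprocal of its gap tends to $1-(1-1/m)^m$. This expression makes sense for every real $m\ge1$, but the construction does not. We ask what the worst case is when the common marginal is not the reciprocal of an integer, and what happens without monotonicity.

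It is convenient to work with reciprocals of gaps. For $0<p<1$, let
\[
\rho(p)=\inf_{f\text{ monotone}}\frac{F(p\one)}{f^+(p\one)},\qquad
\rho_0(p)=\inf_{f}\frac{F(p\one)}{f^+(p\one)}.
\]
Both infima range over all finite ground sets and over nonnegative submodular functions that are not identically zero. Put
\begin{equation}\label{eq:beta}
m=\frac1{\min\{p,1-p\}},\qquad
\beta_0(p)=1-\Bigl(1-\frac1m\Bigr)^{m-1},\qquad
\beta(p)=p+(1-p)\beta_0(p).
\end{equation}
Thus $\beta(p)=1-(1-p)^{1/p}$ for $p\le1/2$, and $\beta(p)=1-(1-p)p^{p/(1-p)}$ for $p\ge1/2$. Our results, collected in Table~\ref{tab:summary}, are as follows.

\begin{enumerate}
\item For nonnegative submodular functions with marginals at most $b$, Chekuri and Livanos \cite{CL24} showed that the worst case of $F/f^+$ lies between $(1-b)(1-1/e)$ and $1-e^{-(1-b)}$, and left its value open. Theorem~\ref{thm:interval} shows that it is $1-e^{-(1-b)}$ for every $b\in(0,1)$. The same theorem yields $\rho_0\ge\beta_0\ge1/2$ and $\rho\ge\beta$.

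\item Theorem~\ref{thm:main} shows that each of $\rho(p)=\beta(p)$ and $\rho_0(p)=\beta_0(p)$ holds if and only if $m$ is an integer. For any other $p$, the bounds can be improved by an amount that does not depend on the dimension.

\item Theorem~\ref{thm:main} also shows that the possible improvement is $O(\exp(-m^{1/8}/2))$. This cannot be proved with coverage functions, which can miss $\beta(p)$ by order $p$ as $p\to0$ (Remark~\ref{rem:coverage}).
\end{enumerate}
We do not determine $\rho(p)$ or $\rho_0(p)$ exactly when $m$ is not an integer.

\begin{table}[htbp]
\centering
\caption{Worst case of $F/f^+$ over all dimensions. By Lemma~\ref{lem:blocks}, each entry also holds for $f^{(t)}/f^+$, $t\ge2$.}
\label{tab:summary}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Submodular class & Marginals & Worst case & Reference\\
\midrule
monotone & arbitrary & $1-1/e$ & \cite{CCPV07,ADSY12,R26}\\
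monotone & $1/m$, integer $m\ge2$ & $1-(1-1/m)^m$ & \cite{V08,FNS11}\\
monotone & $1-1/m$, integer $m\ge3$ & $1-\frac1m(1-1/m)^{m-1}$ & This paper\\
nonnegative & $1/m$ or $1-1/m$, integer $m\ge2$ & $1-(1-1/m)^{m-1}$ & This paper\\
monotone & any other common value $p$ & $0<\rho-\beta=O(e^{-m^{1/8}/2})$ & This paper\\
nonnegative & any other common value $p$ & $0<\rho_0-\beta_0=O(e^{-m^{1/8}/2})$ & This paper\\
nonnegative & at most $b$ & $1-e^{-(1-b)}$ & This paper, \cite{CL24}\\
\bottomrule
\end{tabular}
\end{table}

We do not claim the inequality $\rho(p)\ge1-(1-p)^{1/p}$ as new. It follows from the analysis of the measured continuous greedy algorithm of Feldman, Naor and Schwartz \cite{FNS11}, whose trajectory we also use in Theorem~\ref{thm:interval}. For integer $1/p$, the constant appears in Vondr\'ak's analysis of random allocations \cite{V08}. Filmus, Schwartz and Smal \cite{FSS25} obtain the same expression as an approximation ratio for selecting a fraction $p$ of the ground set, with matching hardness when $1/p$ is an integer. A hardness instance needs only one hidden set of high value. A correlation gap instance needs a family of such sets that covers all elements equally often, and this is the source of the obstruction that we find.

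Section~\ref{sec:interval} proves the general bound. Section~\ref{sec:identical} treats identical marginals, and Section~\ref{sec:conclusion} lists open questions. Two auxiliary proofs are given in the appendix.

\section{A tight bound for nonnegative submodular functions}\label{sec:interval}

\begin{theorem}[Marginal probabilities in an interval]\label{thm:interval}
Let $f$ be nonnegative and submodular.
\begin{enumerate}[label=(\roman*)]
\item If $0<a\le b<1$ and $x\in[a,b]^N$, then
\[
F(x)\ge\Bigl(1-\min\bigl\{(1-a)^{(1-b)/a},\ b^{a/(1-b)}\bigr\}\Bigr)f^+(x).
\]
The constant is best possible if $(1-b)/a$ or $a/(1-b)$ is an integer.
\item If $0<b<1$ and $x\in[0,b]^N$, then $F(x)\ge(1-e^{-(1-b)})f^+(x)$. The constant is best possible for every $b$.
\end{enumerate}
Both statements, including optimality over all dimensions, remain true with $f^{(t)}$ in place of $F$, for every $t\ge2$.
\end{theorem}

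\subsection{Preliminary results for Theorem~\ref{thm:interval}}
Products and comparisons of vectors are coordinatewise. We write $\one_S$ for the incidence vector of $S$, $S^c=N\setminus S$, $w(S)=\sum_{i\in S}w_i$ and $y\oplus z=y+z-yz$. A set function is submodular exactly when the gradient of its multilinear extension is nonincreasing in every coordinate. The extension is then concave along nonnegative directions.

We use the following result \cite[Lemma 2.2]{BFNS14}: if $g$ is nonnegative and submodular and a random set $R$ contains each element with probability at most $\zeta$, then $\E g(R)\ge(1-\zeta)g(\emptyset)$. For $g(R)=F(y\oplus\one_R)$ it gives
\begin{equation}\label{eq:add}
F(y\oplus z)\ge\bigl(1-\max_i z_i\bigr)F(y),\qquad y,z\in[0,1]^N .
\end{equation}

The next lemma extends the construction of \cite{R26}, which corresponds to $f(S)=\min\{|S|,1\}$.

\begin{lemma}[Replacing elements by blocks]\label{lem:blocks}
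Fix $I\subseteq[0,1]$ and $t\ge2$. Over all dimensions, all $x\in I^N$ and all nonnegative submodular functions, the ratios $F(x)/f^+(x)$ and $f^{(t)}(x)/f^+(x)$ have the same infimum. The same is true over monotone submodular functions.
\end{lemma}
\begin{proof}
One inequality follows from \eqref{eq:chain}. For the other, replace each $i\in N$ by a block $A_i$ of $\ell$ elements with marginal $x_i$. Define $f_\ell(S)=F(U)$, where $U_i=|S\cap A_i|/\ell$. Adding an element of $A_i$ gains $\partial_iF(U)/\ell$, so $f_\ell$ is submodular, and it is monotone if $f$ is. Selecting whole blocks shows that its concave closure is at least $f^+(x)$. Under any pairwise independent distribution, $U_i$ has mean $x_i$ and variance at most $1/(4\ell)$. Since $F$ is Lipschitz, $\E f_\ell(S)\to F(x)$ as $\ell\to\infty$, uniformly over these distributions.
\end{proof}

It therefore suffices to consider mutual independence from now on.

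\subsection{Proof of Theorem~\ref{thm:interval}}
\begin{proof}
Let the random set $S$ attain $f^+(x)$. Put $y_i(\tau)=1-e^{-\tau x_i}$ and $\varphi(\tau)=F(y(\tau))$. By concavity along nonnegative directions and \eqref{eq:add},
\[
\varphi'(\tau)=\E\bigl\langle\nabla F(y),(\one-y)\one_S\bigr\rangle
\ge\E F(\one_S\oplus y)-\varphi(\tau)\ge e^{-b\tau}f^+(x)-\varphi(\tau).
\]
Since $\varphi(0)\ge0$, we obtain
\begin{equation}\label{eq:ode}
\varphi(T)\ge\frac{e^{-bT}-e^{-T}}{1-b}\,f^+(x)\qquad(T\ge0).
\end{equation}
Take $T=-\ln(1-a)/a$. The concave function $\xi\mapsto\ln(1-\xi)+T\xi$ vanishes at $0$ and at $a$, so it is nonpositive and nonincreasing on $[a,1)$. Hence $x=y(T)\oplus z$, where
\[
1-z_i=(1-x_i)e^{Tx_i}\in\bigl[(1-b)e^{bT},\,1\bigr].
\]
Combining \eqref{eq:add} and \eqref{eq:ode} gives
\[
F(x)\ge\bigl(1-e^{-(1-b)T}\bigr)f^+(x)=\bigl(1-(1-a)^{(1-b)/a}\bigr)f^+(x).
\]
Applying this to $S\mapsto f(S^c)$, with marginals $\one-x\in[1-b,1-a]^N$, gives the other term in (i). For (ii), delete the elements with marginal zero and use $(1-a)^{1/a}\le1/e$.

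For tightness we use a directed coverage function; the resulting upper bound in (ii) is that of \cite{CL24}. On $\{0,1,\ldots,k\}$, let $f(S)=\one\{0\notin S,\ S\ne\emptyset\}$, with $x_0=b$ and $x_i=(1-b)/k$ for $i\ge1$. This function is submodular. Selecting a single element gives $f^+(x)=1-b$, so
\[
\frac{F(x)}{f^+(x)}=1-\Bigl(1-\frac{1-b}k\Bigr)^k.
\]
Letting $k\to\infty$ proves tightness in (ii). Taking $k=(1-b)/a$ proves tightness in (i) when this ratio is an integer, and complementation covers the other case.
\end{proof}

\section{Worst case correlation gap with identical marginals}\label{sec:identical}

\begin{theorem}[Exact at integers and nearly exact for large $m$]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<p<1$, let $m,\beta,\beta_0$ be as in \eqref{eq:beta}, and let $\theta=m-\lfloor m\rfloor$. Let $\Delta$ be either $\rho(p)-\beta(p)$ or $\rho_0(p)-\beta_0(p)$. Then $\Delta=0$ if $m$ is an integer, and in all cases
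\[
\theta^2(1-\theta)^2\,m^{-Cm}\ \le\ \Delta\ \le\ C\exp\bigl(-\tfrac12m^{1/8}\bigr).
\]
The same holds if $F$ is replaced by $f^{(t)}$, for any $t\ge2$, in the definitions of $\rho$ and $\rho_0$.
\end{theorem}

The proof has four steps.
\begin{enumerate}[label=(\roman*)]
\item Section~\ref{sec:reduce} reduces all cases to monotone functions with $p\le1/2$.
\item Section~\ref{sec:obstruction} draws $d$ independent sets from an optimal distribution and considers the elements that occur at least twice. Near tightness forces the value left uncovered by these elements to be close to a positive multiple of $m(m-1)\cdots(m-d+1)$. If $m$ is not an integer, this product is negative for $d=\lfloor m\rfloor+2$.
\item Section~\ref{sec:fractional} builds a signed combination of coverage functions that behaves as if it had $m$ blocks, and proves a positivity estimate for it.
\item Section~\ref{sec:assemble} uses this estimate to make the function monotone and submodular by a very small correction.
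\end{enumerate}

For the rest of this section, unless stated otherwise, $p\le1/2$ and
\[
q=1-p,\qquad m=1/p=k+\theta,\qquad k=\lfloor m\rfloor.
\]
Note that $q^m\ge1/4$.

\begin{remark}[Coverage functions are not enough]\label{rem:coverage}
A feature of size $r$ is covered with probability $1-q^r$ under independence, and with probability at most $\min\{1,rp\}$ under any distribution. Hence the worst case over coverage functions is $\min\{(1-q^k)/(kp),\,1-q^{k+1}\}$. This exceeds $\beta(p)$ by $p\min\{(1-2/e)\theta,\,(1-\theta)/e\}+O(p^2)$.
\end{remark}

\begin{remark}[An estimate for moderate $p$]
The upper bound in Theorem~\ref{thm:main} is informative only for very large $m$. A simpler example gives $\rho(p)\le\beta(p)+p^2$ for all $p\le1/2$. Take $k-1$ special elements and a large block $A$. Let $f(S)=1$ if $S$ contains a special element, and $f(S)=\min\{1,(1+\theta)|S|/|A|\}$ otherwise. Select each special element alone with probability $p$. With the remaining probability $(1+\theta)p$, select the elements of $A$ independently with probability $1/(1+\theta)$. This shows that $f^+(p\one)\to1$ as $|A|\to\infty$, while $F(p\one)\le1-q^{k-1}(1-(1+\theta)p)\le1-q^m+p^2$.
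\end{remark}

\subsection{Reduction to monotone functions with $p\le1/2$}\label{sec:reduce}
For monotone functions we may assume that $f(\emptyset)=0$, since subtracting $f(\emptyset)$ does not increase $F/f^+$. Order $N$ and let $v_i=f(\{1,\ldots,i\})-f(\{1,\ldots,i-1\})$. Then $v(S)\le f(S)$ for all $S$, and $v(N)=f(N)$. So $g=f-v$ is nonnegative and submodular, and its extensions satisfy
\begin{equation}\label{eq:shift}
G(p\one)=F(p\one)-pf(N),\qquad g^+(p\one)=f^+(p\one)-pf(N).
\end{equation}
From $G\ge\rho_0g^+$ and $f(N)\ge f^+$, we get $F\ge(\rho_0+(1-\rho_0)p)f^+$ at $p\one$. Together with complementation, this shows that for every $p\in(0,1)$,
\begin{equation}\label{eq:compare}
\rho(p)-\beta(p)\ge(1-p)\bigl(\rho_0(p)-\beta_0(p)\bigr)\ge0,\qquad \rho_0(p)=\rho_0(1-p).
\end{equation}
Here $\rho_0\ge\beta_0$ is Theorem~\ref{thm:interval}(i) with $a=b=p$. There is also a reverse comparison.

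\begin{lemma}[Restoring monotonicity]\label{lem:restore}
For $p\le1/2$, we have $\rho(p)-\beta(p)=O\bigl(\sqrt{m(\rho_0(p)-\beta_0(p))}\bigr)$, with an absolute implied constant.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{definition}
A monotone submodular function $f$ with $f(\emptyset)=0$ is \emph{$\eta$-extremal} if
\[
f(N)\le1+\eta,\qquad \sum_{i\in N}f(\{i\})\le m+\eta,\qquad f^+(p\one)\ge1-\eta,\qquad F(p\one)\le1-q^m+\eta.
\]
\end{definition}

\begin{lemma}[One example gives all four upper bounds]\label{lem:transfer}
If an $\eta$-extremal function exists, then $\rho-\beta$ and $\rho_0-\beta_0$ are $O(\eta)$ at both $p$ and $q$, with an absolute implied constant.
\end{lemma}
\begin{proof}
We may assume that $\eta\le1/10$. The claim for $\rho(p)$ is immediate. Since $|f(N)-1|\le\eta$, the function $g$ in \eqref{eq:shift} has ratio at most $(q-q^m+2\eta)/(q-2\eta)=\beta_0(p)+O(\eta)$. This bounds $\rho_0(p)=\rho_0(q)$.

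Finally, choose $w_i\ge f(\{i\})$ with $w(N)=m+\eta$. The dual function $S\mapsto f(S^c)+w(S)-f(N)$ is monotone and submodular, and it vanishes at $\emptyset$. At $q\one$, its concave closure is at least $m-1-2\eta$ and its multilinear extension is at most $m-1-q^m+3\eta$. Its ratio is therefore at most $1-q^m/(m-1)+O(\eta)=\beta(q)+O(\eta)$.
\end{proof}

\subsection{The obstruction at noninteger $m$}\label{sec:obstruction}

\begin{lemma}[Dimension free improvement]\label{lem:obstruction}
For $p\le1/2$, we have $\rho(p)-\beta(p)\ge\theta(1-\theta)m^{-C_1m}$ for an absolute constant $C_1$.
\end{lemma}
\begin{proof}
We may assume that $\theta>0$. Let $f$ be monotone and submodular, with $f(\emptyset)=0$, $f^+(p\one)=1$ and $F(p\one)=1-q^m+\varepsilon$. We bound $\varepsilon$ from below, and may assume that $\varepsilon\le1/8$. Let $S_1,S_2,\ldots$ be independent samples from a distribution attaining $f^+(p\one)$. Define
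\[
H(y)=f(N)-F(\one-y),\qquad \delta=f(N)-1=\E H(\one_{S_1^c})\ge0 .
\]
Then $H(0)=0$, and $\nabla H$ is nonnegative and nondecreasing. For $T\subseteq N$, let
\[
B(y,T)=H(y\one_{T^c})-H(y)+\langle\nabla H(y),y\one_T\rangle\ge0 .
\]
This is the error of the linear approximation when the coordinates in $T$ are set to zero. If $T'\subseteq T$ and $y'=y\one_{(T')^c}$, then
\begin{equation}\label{eq:bregman}
B(y,T)-B(y,T')-B(y',T)=\langle\nabla H(y)-\nabla H(y'),\,y\one_{T\setminus T'}\rangle\ge0 .
\end{equation}

Let $y_d$ be the incidence vector of the elements that lie in at most one of $S_1,\ldots,S_d$. Thus $y_0=y_1=\one$. For $0\le s\le1$, put
\[
h_d(s)=\E H(sy_d),\qquad z_d(s)=\E H(sy_d\one_{S_{d+1}^c})\in[0,\delta],\qquad \sigma_d(s)=\E B(sy_d,S_{d+1})\ge0 .
\]
The set $S_{d+1}$ is independent of $y_d$ and has marginals $p$, so
\begin{equation}\label{eq:euler}
\sigma_d=ps\,h_d'-h_d+z_d .
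\end{equation}
Write $\avg(\psi)=m\int_q^1\psi(s)\,ds$ for the average of $\psi$ over $[q,1]$.

\smallskip\noindent\emph{Step 1: the initial error is small.}
We have $h_0(1)=1+\delta$ and $h_0(q)=\delta+q^m-\varepsilon$. Integrating $(s^{-m}h_0)'=ms^{-m-1}(\sigma_0-z_0)$ over $[q,1]$ gives
\[
q^{-m}\varepsilon=\int_q^1ms^{-m-1}\bigl(\sigma_0+\delta-z_0\bigr)\,ds .
\]
By convexity, $z_0(s)\le s\delta$. Hence
\begin{equation}\label{eq:start}
\avg(\sigma_0)\le4\varepsilon,\qquad \delta\le8m\varepsilon .
\end{equation}

\smallskip\noindent\emph{Step 2: an approximate recursion.}
Let $e_d=h_{d+1}-(1-dp)h_d$. We claim that
\begin{equation}\label{eq:recursion}
|e_d|\le\sigma_d+2\sigma_{d-1}+2\delta\qquad(1\le d\le k+1).
\end{equation}
The vector $y_{d+1}$ is obtained from $y_d$ by setting to zero the coordinates in $T=S_{d+1}\cap(S_1\cup\cdots\cup S_d)$. Therefore
\[
H(sy_{d+1})=H(sy_d)-\langle\nabla H(sy_d),sy_d\one_T\rangle+B(sy_d,T).
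\]
The sets $S_1,\ldots,S_d$ are disjoint on the support of $y_d$, and $y_d$ is symmetric in them. So the inner product has expectation
\[
dp\,\E\langle\nabla H(sy_d),sy_d\one_{S_d}\rangle=dp\,\bigl(h_d-\E H(sy_d\one_{S_d^c})+\E B(sy_d,S_d)\bigr).
\]
By \eqref{eq:bregman}, $\E B(sy_d,T)\le\sigma_d$ and $\E B(sy_d,S_d)\le\E B(sy_{d-1},S_d)=\sigma_{d-1}$. Also $0\le\E H(sy_d\one_{S_d^c})\le\delta$ and $dp\le2$. This proves \eqref{eq:recursion}.

\smallskip\noindent\emph{Step 3: the errors stay small.}
Let $\phi(s)=4m^2(s-q)(1-s)$. On $[q,1]$ we have $0\le\phi\le1$ and $|\phi'|\le4m$, and $\phi$ vanishes at both endpoints. Define
\[
M_d=\max\Bigl\{\delta,\ \max_{0\le i\le d}\avg(\phi^i\sigma_i)\Bigr\}.
\]
Then $M_1\le8m\varepsilon$ by \eqref{eq:start}, since $\sigma_1=\sigma_0$, and $\avg(\phi^d|e_d|)\le5M_d$ by \eqref{eq:recursion}. For $1\le d\le k$, equation \eqref{eq:euler} gives
\[
\sigma_{d+1}=z_{d+1}+(1-dp)(\sigma_d-z_d)+ps\,e_d'-e_d\le\delta+\sigma_d+ps\,e_d'-e_d .
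\]
Integration by parts shows that
\[
\bigl|\avg\bigl(\phi^{d+1}(ps\,e_d'-e_d)\bigr)\bigr|\le(4d+6)\avg(\phi^d|e_d|).
\]
Consequently $M_{d+1}\le(20d+32)M_d\le40mM_d$, and $M_{k+1}\le(40m)^{k+1}\varepsilon$.

\smallskip\noindent\emph{Step 4: the sign change.}
Unrolling the recursion gives $h_{k+2}\le Ph_1+\sum_{d=1}^{k+1}|e_d|$, where
\[
P=\prod_{d=1}^{k+1}(1-dp)=p^{k+1}\prod_{d=1}^{k+1}(m-d)\le-\theta(1-\theta)p^{k+1}.
\]
Now $h_{k+2}\ge0$, and $h_1\ge q^m-\varepsilon\ge1/8$ on $[q,1]$. Moreover, $\phi\ge3/4$ on half of this interval. Multiplying by $\phi^{k+1}$ and averaging, we obtain
\[
\frac{\theta(1-\theta)}{16}\Bigl(\frac{3p}4\Bigr)^{k+1}\le5(k+1)M_{k+1}\le5(k+1)(40m)^{k+1}\varepsilon .
\]
The lemma follows because $2\le k\le m$.
\end{proof}

\subsection{Coverage with a fractional number of blocks}\label{sec:fractional}

\subsubsection{Setup and definitions}
Let $V$ be a finite set of \emph{scenarios}. The ground set will be $\Omega=2^V$, and scenario $v$ will select $S_v=\{\omega\in\Omega:v\in\omega\}$.

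Independently for each scenario, place it in one of $k$ \emph{slots}, each with probability $p$, or leave it unplaced with probability $1-kp$. The slots $\omega_1,\ldots,\omega_k$ are disjoint subsets of $V$. Each has the distribution $\mu_p$ that contains every scenario independently with probability $p$. We call this the slot model with parameter $m$. Given the first $r$ slots, the others follow the slot model with parameter $m-r$ on the remaining scenarios.

For $y:\Omega\to[0,1]$ and a list $g=(g_1,\ldots,g_r)$ of functions $\Omega\to[0,1]$, define a linear functional on polynomials in $s$ of degree at most $k-r$ by
\[
\Lambda_y^g(s^j)=\E\prod_{i=1}^rg_i(\omega_i)\prod_{i=r+1}^{r+j}y(\omega_i).
\]
We omit $g$ when $r=0$. If $m$ is an integer, then $1-\Lambda_{\one-\one_S}(s^m)$ is a coverage function that equals $1$ on every $S_v$. For general $m$, we replace $s^m$ by a polynomial. Given an integer $L\ge2$, put
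\[
\pi_j(s)=\sum_{i=0}^L\binom{-\theta}{i}s^{j-i}(1-s)^i,\qquad
R_j(s)=(L+\theta)\binom{-\theta}{L}s^{j-L}(1-s)^L\qquad(j\ge L).
\]
The polynomial $\pi_j$ is a truncation of the binomial series for $s^{j+\theta}=s^j(1+\frac{1-s}s)^{-\theta}$. Its coefficients $\binom{-\theta}i$ alternate in sign, and their absolute values are nonincreasing and at most $1$. The relation $(i+1)\binom{-\theta}{i+1}=-(i+\theta)\binom{-\theta}i$ gives
\begin{equation}\label{eq:identities}
(j+\theta)\pi_j-s\pi_j'=R_j,\qquad \pi_j'=(j+\theta)\pi_{j-1}-R_{j-1}\qquad(j>L).
\end{equation}

Given the slots, call slot $i$ \emph{hit} with probability $1-y(\omega_i)$, independently for different $i$. Let $Z_j$ be the number of hits among $j$ fixed slots. By exchangeability,
\begin{equation}\label{eq:bernstein}
0\le\Lambda_y^g\bigl(s^{j-i}(1-s)^i\bigr)\le\Lambda_y\bigl(s^{j-i}(1-s)^i\bigr)=\Pr(Z_j=i)\Big/\binom ji .
\end{equation}
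From now on, $L$ is sufficiently large and $L^8\le m\le2L^8$. All asymptotic estimates are as $L\to\infty$, uniformly in $m,V,y,g$. Since $\binom ji\ge(j/i)^i$, it follows from \eqref{eq:bernstein} that, whenever the left sides are defined,
\begin{equation}\label{eq:negligible}
|\Lambda_y^g(R_j)|\le e^{-3L},\qquad|\Lambda_y^g(R_j')|\le e^{-3L}\qquad(m/2\le j\le m).
\end{equation}

\subsubsection{Approximate positivity}
Although $\pi_k$ has negative coefficients, we show that $\Lambda_y(\pi_k)$ is never far below zero. We need two estimates. The first is a variant of the inequality of Carlen, Lieb and Loss for permanents \cite{CLL06}. Related tail bounds for random matchings appear in \cite{FK22}.

\begin{lemma}[Products over slots]\label{lem:product}
For nonnegative functions $g_1,\ldots,g_k$ on $\Omega$, we have $\E\prod_ig_i(\omega_i)\le\prod_i\|g_i\|_{L^2(\mu_p)}$.
\end{lemma}
\begin{proof}
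See Appendix~\ref{app}.
\end{proof}

The second estimate sets aside a few influential scenarios, in the spirit of the junta method \cite{DF09}. Put
\[
j_0=\lceil L^{23/4}\rceil,\qquad m'=j_0+\theta,\qquad\lambda=m'/m=\Theta(L^{-9/4}).
\]
For $u:\Omega\to[0,1]$ and $W\subseteq V$, let $X(W)$ be the mean of $u$ on a random subset of $W$ that keeps each scenario independently with probability $1/m'$.

\begin{lemma}[Random restriction]\label{lem:restriction}
Suppose that $\bar u:=\E_{\mu_p}u\le6Lp$. There is a set $J\subseteq V$ with $|J|=O(L^3)$ such that, if $W\subseteq V\setminus J$ contains each scenario independently with probability $\lambda$, then $\Pr(m'X(W)>1/2)\le e^{-2L}$.
\end{lemma}
\begin{proof}
Use the orthogonal expansion $u(\omega)=\sum_{T\subseteq V}c_T\prod_{v\in T}(\one\{v\in\omega\}-p)$. Then
\[
X(W)=\sum_{T\subseteq V}c_T\,(m')^{-|T|}\prod_{v\in T}(\one\{v\in W\}-\lambda).
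\]
Let $X_d$ be the part with $|T|=d$, and write $c_v=c_{\{v\}}$. The constant part satisfies $m'X_0\le6L\lambda=o(1)$.

Since $pq\sum_vc_v^2\le\E u^2\le\bar u$, we have $\sum_vc_v^2\le12L$. Let $J=\{v:|c_v|>1/(100L)\}$. Then $|J|=O(L^3)$ and $\sum_{v\in J}|c_v|=O(L^2)$. For $W\subseteq V\setminus J$, the scenarios in $J$ contribute $O(\lambda L^2)=o(1)$ to $m'X_1$. The other scenarios contribute independent centered terms, each bounded by $1/(100L)$, with total variance at most $12L\lambda=o(1/L)$. By Bernstein's inequality, their sum exceeds $1/8$ with probability at most $e^{-3L}$.

For the remaining parts, first let $W$ be a $\lambda$-random subset of all of $V$. Orthogonality gives
\[
\|X_d\|_2^2\le\Bigl(\frac{\lambda(1-\lambda)}{(m')^2pq}\Bigr)^d\bar u\le(m')^{-d}\bar u .
\]
Hypercontractivity for $\lambda$-biased bits with $\lambda\le1/2$ \cite[Theorem 10.21]{OD14} gives $\|Y\|_K\le(K/\lambda)^{d/2}\|Y\|_2$ for $K\ge2$ and every polynomial $Y$ of degree at most $d$. Take $K=3L$. Since $K/(\lambda m')=o(1)$,
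\[
m'\Bigl\|\sum_{d\ge2}X_d\Bigr\|_K\le m'\sqrt{\bar u}\sum_{d\ge2}\Bigl(\frac K{\lambda m'}\Bigr)^{d/2}\le\frac{2K\sqrt{\bar u}}\lambda=O(L^{-1/4}).
\]
By Markov's inequality, $m'\sum_{d\ge2}X_d$ exceeds $1/8$ with probability at most $e^{-3L}$. Conditioning on $W\cap J=\emptyset$ multiplies this bound by at most $(1-\lambda)^{-|J|}=e^{o(L)}$. Thus $m'X\le1/4+o(1)$ except with probability $e^{-3L+o(L)}$.
\end{proof}

\begin{lemma}[Approximate positivity]\label{lem:positive}
If $L$ is sufficiently large and $L^8\le m\le2L^8$, then $\Lambda_y(\pi_k)\ge-e^{-L}$ for every finite $V$ and every $y:2^V\to[0,1]$.
\end{lemma}
\begin{proof}
Let $u=1-y$. Suppose first that $\bar u>6Lp$. By \eqref{eq:bernstein} and Lemma~\ref{lem:product},
\[
|\Lambda_y(\pi_k)|\le\Pr(Z_k\le L)\le2^L\,\E\prod_{i=1}^k\Bigl(1-\frac{u(\omega_i)}2\Bigr)\le2^L\Bigl(1-\frac{3\bar u}4\Bigr)^{k/2}\le2^Le^{-2L}\le e^{-L}.
\]

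Now suppose that $\bar u\le6Lp$, and take $J$ from Lemma~\ref{lem:restriction}. We eliminate the scenarios of $J$ one at a time. For a scenario $v$ and a function $\chi$ on $2^V$, define $\chi^0(\omega)=\chi(\omega)$ and $\chi^1(\omega)=\chi(\omega\cup\{v\})$ for $\omega\subseteq V\setminus\{v\}$. Let $g^0=(g_1^0,\ldots,g_r^0)$, and let $g^{[i]}$ be this list with $g_i^1$ in place of $g_i^0$. Then
\begin{equation}\label{eq:eliminate}
\Lambda_y^g(\pi)=\Lambda_{y^0}^{g^0}\bigl((1-rp)\pi-ps\pi'\bigr)+p\sum_{i=1}^r\Lambda_{y^0}^{g^{[i]}}(\pi)+p\,\Lambda_{y^0}^{(g^0,y^1)}(\pi').
\end{equation}
Indeed, for $\pi=s^j$ the three terms correspond to $v$ lying in none of the first $r+j$ slots, in one of the first $r$, and in one of the next $j$.

Take $\pi=\pi_{k-r}$ with $r\le|J|=o(m)$. By \eqref{eq:identities} and \eqref{eq:negligible}, equation \eqref{eq:eliminate} gives
\[
\Lambda_y^g(\pi_{k-r})\ge p\sum_{i=1}^r\Lambda_{y^0}^{g^{[i]}}(\pi_{k-r})+p(m-r)\,\Lambda_{y^0}^{(g^0,y^1)}(\pi_{k-r-1})-e^{-3L}.
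\]
The coefficients on the right are nonnegative and sum to one. After $|J|$ steps, $\Lambda_y(\pi_k)+|J|e^{-3L}$ is therefore at least a convex combination of terms $\Lambda_{\tilde y}^g(\pi_{k-r})$ on the scenario set $V\setminus J$. In each term $r\le|J|$, and $\tilde y$ is the restriction of $y$ to subsets of $V\setminus J$.

Consider one such term. Write $\pi_{k-r}=s^{k-r-j_0}\pi_{j_0}$ and condition on the first $k-j_0$ slots, which contribute a factor in $[0,1]$. The set $W$ of remaining scenarios is a $\lambda$-random subset of $V\setminus J$, because $1-(k-j_0)p=\lambda$. The last $j_0$ slots follow the slot model on $W$ with parameter $m'$. By \eqref{eq:bernstein} in that model and a union bound, they contribute a factor of at least
\[
\Pr(Z_{j_0}=0)-\Pr(Z_{j_0}\ge1)\ge\max\{-1,\ 1-2m'X(W)\}.
\]
So the term is at least $-\Pr(m'X(W)>1/2)\ge-e^{-2L}$. Altogether, $\Lambda_y(\pi_k)\ge-e^{-2L}-|J|e^{-3L}\ge-e^{-L}$.
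\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:assemble}
\begin{proof}
By Lemma~\ref{lem:blocks}, it suffices to treat mutual independence.

\smallskip\noindent\emph{Lower bounds.}
Lemma~\ref{lem:obstruction} gives the bound for $\rho$ when $p\le1/2$. Lemma~\ref{lem:restore} then gives it for $\rho_0$ when $p\le1/2$. The case $p>1/2$ follows from \eqref{eq:compare}, since then $1-p=1/m$.

\smallskip\noindent\emph{Upper bounds.}
We apply Lemma~\ref{lem:transfer} with $p=1/m$. If $m$ is an integer, then $\min\{|S|,1\}$ on $m$ elements is $0$-extremal, so $\Delta=0$. For general $m$, we may assume that $m$ is large, by increasing $C$. Put
\[
L=\lfloor(m-2)^{1/8}\rfloor,\qquad\eta=2m^2e^{-L}=O\bigl(\exp(-\tfrac12m^{1/8})\bigr).
\]
Lemma~\ref{lem:positive} and \eqref{eq:negligible} apply with this $L$ to the parameters $m-1$ and $m-2$, which have the same fractional part as $m$. We construct a $3\eta$-extremal function.

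Regard $\Lambda_y(\pi)$ as a polynomial in the variables $y(\omega)$, $\omega\in\Omega$. If $\one_\omega$ is the indicator function of $\omega$, then
\[
\partial_\omega\Lambda_y(\pi)=\Lambda_y^{(\one_\omega)}(\pi'),\qquad
\partial_\omega\partial_{\omega'}\Lambda_y(\pi)=\Lambda_y^{(\one_\omega,\one_{\omega'})}(\pi''),
\]
including when $\omega=\omega'$. By \eqref{eq:identities},
\[
\pi_k'=m\pi_{k-1}-R_{k-1},\qquad\pi_k''=m(m-1)\pi_{k-2}-mR_{k-2}-R_{k-1}'.
\]
The bound $e^{-3L}$ of \eqref{eq:negligible} also holds for $R_{k-1}'$ in the model with parameter $m-2$, by the same use of \eqref{eq:bernstein}. Conditioning on the first slot, or on the first two, and applying Lemma~\ref{lem:positive}, we obtain for all $y\in[0,1]^\Omega$
\[
\partial_\omega\Lambda_y(\pi_k)\ge-\eta\Pr(\omega_1=\omega),\qquad
\partial_\omega\partial_{\omega'}\Lambda_y(\pi_k)\ge-\eta\Pr(\omega_1=\omega,\ \omega_2=\omega').
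\]
Let $\psi(s)=\pi_k(s)+\eta(s+s^2)$ and $H(y)=\Lambda_y(\psi)$. All first and second partial derivatives of $H$ are then nonnegative on $[0,1]^\Omega$. Hence
\[
f(S)=H(\one)-H(\one-\one_S),\qquad S\subseteq\Omega,
\]
is monotone and submodular, with $f(\emptyset)=0$. We have $\psi(0)=0$, $\psi(1)=1+2\eta$ and $\psi'(1)=m+3\eta$. It remains to check the four conditions of extremality.

\begin{enumerate}[label=(\alph*)]
\item $f(\Omega)=\psi(1)-\psi(0)=1+2\eta$.

\item By convexity in each coordinate, $f(\{\omega\})\le\partial_\omega H(\one)=(m+3\eta)\mu_p(\omega)$. These bounds sum to $m+3\eta$.

\item Jensen's inequality in each coordinate gives $F(p\one)\le H(\one)-H(q\one)=\psi(1)-\psi(q)$. The alternating series bound gives $|\pi_k(q)-q^m|\le(p/q)^{L+1}\le\eta$. Hence $F(p\one)\le1-q^m+3\eta$.

\item For $y=\one-\one_{S_v}$, the number $\Lambda_y(s^j)$ is the probability that $v$ lies in none of $j$ slots, namely $1-jp$. So $H(y)=\psi(1)-p\psi'(1)$ and $f(S_v)=p\psi'(1)\ge1$. If $v$ is uniform on $V$, then $S_v$ contains $\omega$ with probability $|\omega|/|V|$. Make every marginal exactly $p$ by randomly deleting elements whose marginal is too large and adding those whose marginal is too small. By (b) and submodularity, the expected loss is at most
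\[
(m+3\eta)\,\E_{\mu_p}\Bigl|\frac{|\omega|}{|V|}-p\Bigr|\le\frac{m+3\eta}{\sqrt{|V|}}.
\]
For large $V$, this gives $f^+(p\one)\ge1-\eta$.
\end{enumerate}
Thus $f$ is $3\eta$-extremal, and Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have found the worst case correlation gap of nonnegative submodular functions under every upper bound $b\in(0,1)$ on the marginals. For identical marginals $p$, with or without monotonicity, we have given a formula that is exact if and only if $p$ or $1-p$ is the reciprocal of an integer, and that is correct to all orders as $p$ approaches $0$ or $1$. Over all dimensions, weakening mutual independence to pairwise independence changes none of these values.

Three questions remain. The first is the true size of the correction at nonintegers. At half-integers $m$, Theorem~\ref{thm:main} places it between $\exp(-O(m\log m))$ and $\exp(-\Omega(m^{1/8}))$, and we have not tried to optimize the exponent $1/8$. The second is the exact value of $\rho(p)$ at any noninteger $m$, for example at $p=2/5$. The third is how many elements a nearly extremal function needs, since the ground set of our construction is very large.

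\appendix
\section{Proofs of Results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:restore}]
Let $g$ be nonnegative and submodular, with $g^+(p\one)=1$ attained by the random set $S$, and with $G(p\one)=\beta_0(p)+\varepsilon$. It suffices to prove that
\begin{equation}\label{eq:goal}
\rho(p)\le\beta(p)+O(\eta+m\varepsilon/\eta)\qquad\text{for all }0<\eta\le1/2,
\end{equation}
since we may then optimize over $\eta$ and $g$, using $\rho\le1$ when $m\varepsilon>1/4$.

Let $\Gamma(y)=G(\one-y)$, which is nonnegative and has a nonincreasing gradient. Put $\gamma(s)=\Gamma(s\one)$ and $\zeta(s)=\E\Gamma(s\one_{S^c})$. The function $\zeta$ is concave, with $\zeta(0)\ge0$ and $\zeta(1)=1$. So $\zeta(s)-s$ is concave and nonnegative on $[0,1]$. Concavity of $\Gamma$ along $\one_S$ gives $\zeta\le\gamma-ps\gamma'$, and therefore
\[
q^{-m}\gamma(q)\ge\int_q^1ms^{-m-1}\zeta(s)\,ds=q^{-m}\beta_0(p)+\int_q^1ms^{-m-1}(\zeta(s)-s)\,ds .
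\]
Since $\gamma(q)=\beta_0(p)+\varepsilon$, we get $m\int_q^1(\zeta(s)-s)\,ds\le4\varepsilon$. For $s\ge q\ge\eta$, concavity gives $\zeta(s)-s\ge(1-s)(\zeta(\eta)-\eta)$. Hence $\zeta(\eta)\le\eta+8m\varepsilon$. As $\nabla\Gamma$ is nonincreasing,
\[
q\gamma'(\eta)=\E\langle\nabla\Gamma(\eta\one),\one_{S^c}\rangle\le\zeta'(\eta)\le\frac{\zeta(\eta)}\eta\le1+\frac{8m\varepsilon}\eta .
\]
We can thus choose $w\ge\nabla\Gamma(\eta\one)=-\nabla G((1-\eta)\one)$ with $w(N)=(1+8m\varepsilon/\eta)/q$. Define
\[
f(T)=G((1-\eta)\one_T)+(1-\eta)w(T).
\]
This function is submodular. It is monotone because $\nabla G+w\ge0$ on $[0,1-\eta]^N$, and it is nonnegative because $f(\emptyset)\ge0$. Concavity gives $G((1-\eta)\one_T)\ge(1-\eta)g(T)$, so
\[
f^+(p\one)\ge(1-\eta)(1+p/q)=(1-\eta)/q .
\]
By \eqref{eq:add}, $G((1-\eta)p\one)\le(1+\eta p/q)G(p\one)$. Since $p\le q$,
\[
F(p\one)=G((1-\eta)p\one)+(1-\eta)pw(N)\le(1+\eta)(\beta_0(p)+\varepsilon)+\frac pq+\frac{8m\varepsilon}\eta .
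\]
Dividing and using $q\beta_0(p)+p=\beta(p)$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
It suffices to treat $V=\{v\}$. The general case follows by applying this case to one scenario at a time, each time replacing $g_i$ by its $L^2$ norm in that coordinate. By continuity and scaling, we may assume that $g_i(\emptyset)=1$ and $g_i(\{v\})=\gamma_i\ge0$.

Let $\Phi(\alpha,\gamma)=1+\alpha(\gamma^2-1)$, so that $\|g_i\|_2^2=\Phi(p,\gamma_i)$. Suppose that $\alpha,\alpha'>0$ and $\alpha+\alpha'\le1$. Then
\begin{align*}
\Phi(\alpha,\gamma)\Phi(\alpha',\gamma')-\Phi\Bigl(\alpha+\alpha',\frac{\alpha\gamma+\alpha'\gamma'}{\alpha+\alpha'}\Bigr)
&=\alpha\alpha'\Bigl[\frac{(\gamma-\gamma')^2}{\alpha+\alpha'}+(\gamma^2-1)(\gamma'^2-1)\Bigr]\\
&\ge\alpha\alpha'(\gamma\gamma'-1)^2\ge0 .
\end{align*}
Let $\bar\gamma$ be the average of $\gamma_1,\ldots,\gamma_k$. Applying this inequality $k-1$ times and then Jensen's inequality gives
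\[
\prod_{i=1}^k\|g_i\|_2^2\ge\Phi(kp,\bar\gamma)\ge(1-kp+kp\bar\gamma)^2=\Bigl(\E\prod_{i=1}^kg_i(\omega_i)\Bigr)^2.\qedhere
\]
\end{proof}

\end{document}
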